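# Leading coefficients instead of Jordan blocks: a short proof of the $r(\infty)$ positivity criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a real matrix with zero column sums whose exponential is entrywise positive at some positive time, and let $r$ be a real rational function with $r(0)=1$ and finite $r(\infty)$. For $r$ with poles in the open right half-plane, Itkin and Kazbek proved that $r(\gamma L)\to\Pi+r(\infty)(I-\Pi)$ as $\gamma\to\infty$, where $\Pi$ projects onto the stationary density. Large steps are therefore positive if $0\le r(\infty)<1$. They have a negative entry if $r(\infty)<0$ and some stationary mass is below $|r(\infty)|/(1+|r(\infty)|)$. The original proof uses the spectral gap, the Jordan form and decay estimates for the derivatives of $r$. We replace all three by one step: on vectors of zero mass, divide the numerator and denominator by the highest power of $\gamma$. The proof is self-contained and needs no condition on the poles. It also gives explicit thresholds, whether or not $L$ is diagonalizable.

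## 1 Introduction

A conservative discretization of the Fokker–Planck equation leads to a system $\dot u=Lu$ in which the columns of $L$ sum to zero. With second-order stencils, such as those of the Diagonal Frog schemes [6], $L$ may have negative off-diagonal entries. Its exponential then has negative entries at small times, although it may become positive later. A one-step method replaces $e^{\gamma L}$ by a rational map $r(\gamma L)$, and one would like to know which methods retain positivity at large steps $\gamma$.

Itkin and Kazbek [7] answer this with the $r(\infty)$ criterion, the main theoretical result of their paper. For eventually exponentially positive $L$, and for $r$ with $r(0)=1$, finite $r(\infty)$ and poles in the open right half-plane, their Theorem 2 states that

$$
\lim_{\gamma\to\infty}r(\gamma L)=\Pi+r(\infty)(I-\Pi).
$$

Their Corollary 3 draws the consequences for signs. The present note gives a simpler proof of both statements. It rests on two observations.

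### 1.1 Observation $\mathcal A$

The first observation is that the limit for an invertible matrix $M$ can be computed exactly as for a nonzero number. Write $r=P/Q$ with $Q$ monic of degree $d$. Then

$$
r(\gamma M)=\bigl[\gamma^{-d}Q(\gamma M)\bigr]^{-1}\bigl[\gamma^{-d}P(\gamma M)\bigr]
\longrightarrow M^{-d}\,r(\infty)M^d=r(\infty)I .
$$

Neither the eigenvalues of $M$ nor the roots of $Q$ appear. Defective eigenvalues and repeated poles therefore need no separate treatment.

### 1.2 Earlier work on positivity at large steps

**Eventually positive semigroups.** Noutsos and Tsatsomeros [10] characterized eventually exponentially positive matrices by Perron–Frobenius properties. Daners, Glück and Kennedy [5, Theorem 4.4] related positivity of a spectral projector to positivity of the resolvent near the corresponding eigenvalue. This covers the backward Euler map. See also [6, Theorem 7] for the Diagonal Frog operators, and [1] for resolvent limits of singular matrices.

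**Positivity thresholds in time stepping.** Bolley and Crouzeix [3] showed that unconditional positivity limits a rational method to first order. Schatz, Thomée and Wahlbin [11] studied positivity of the $\theta$-method and the Padé$(0,2)$ method for finite element discretizations of the heat equation. Thresholds above which positivity returns appear in [4] and [8]. Reading off the large-step behavior from a leading term at infinity is a familiar idea there; see, for example, [8, Theorems 3.2 and 4.2]. Those arguments are the closest precedent for Observation $\mathcal A$. They concern Dirichlet problems, whose generators are invertible and diagonalizable.

**The existing proof of the criterion.** The only proof of the full criterion that we know is in [7, Appendices A.2 and A.3]. It splits off the kernel of $L$ and puts the remaining part in Jordan form. It then expresses $r$ of each block through the derivatives $r^{(k)}$. Termwise differentiation of the Laurent series at infinity, together with the spectral gap, shows that the decay of these derivatives outweighs the factors $\gamma^k$ coming from the nilpotent parts. We keep only the initial splitting.

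### 1.3 Observation $\mathcal B$

The second observation is that $L$, although singular, is invertible on the vectors of zero mass. A nonzero vector of this kind has entries of both signs. A positive matrix with unit column sums strictly decreases its $\ell_1$ norm, so it cannot be stationary. This is the classical contraction argument for Markov chains [12]. Removing the stationary mode before evaluating a matrix function is also standard, and is used in [2] as well as in [7].

Our results are the following. First, the two observations prove the large-step limit (Theorem 2), assuming of $L$ only zero column sums and one positive exponential, and of $r$ only that $r(0)=1$ and $r(\infty)$ is finite. Second, we recover all three parts of the criterion (Corollary 3). Third, retaining the lower-order terms in Observation $\mathcal A$ gives computable thresholds under the same assumptions (Proposition 4).

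Section 2 fixes the setting, Section 3 states the results, and Section 4 compares the arguments. All proofs are in Appendix A. The complete proof of the limit and the criterion consists of A.1–A.3.

## 2 The generator and the rational map: a summary

Inequalities and absolute values of vectors and matrices are entrywise. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the coordinate vectors, and $\|\cdot\|$ for the $\ell_1$ norm and the operator norms it induces.

**The generator.** Throughout, $L\in\mathbb R^{n\times n}$ satisfies

$$
\mathbf 1^\top L=0,\qquad e^{\tau L}>0\quad\text{for some }\tau>0. \tag{1}
$$

Every generator in the class of [7, Section 3] satisfies (1). We take $n\ge2$, since $n=1$ forces $L=0$. The zero-mass hyperplane

$$
H=\{v\in\mathbb R^n:\mathbf 1^\top v=0\}
$$

contains the range of $L$. Hence $L$ restricts to a map $M:H\to H$.

**Lemma 1 (Stationary density).** *Under (1), the map $M$ is invertible, and there is a vector $p>0$ with $Lp=0$ and $\mathbf 1^\top p=1$.*

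*Proof.* See Appendix A.1. ∎

Thus $\mathbb R^n=\mathbb Rp\oplus H$, with $\ker L=\mathbb Rp$ and $\operatorname{ran}L=H$. The matrix $\Pi=p\mathbf 1^\top$ projects onto $\ker L$ along $\operatorname{ran}L$. It is therefore the projector of [7], where $p$ is denoted by $p^\infty$.

**The rational map.** Throughout, $r$ is a real rational function with

$$
r(0)=1,\qquad c:=r(\infty)\ \text{ finite}. \tag{2}
$$

Write $r=P/Q$ in lowest terms, with $Q$ monic of degree $d$. Then (2) says that

$$
P(z)=\sum_{k=0}^d a_kz^k,\qquad Q(z)=\sum_{k=0}^d b_kz^k,\qquad
a_d=c,\quad b_d=1,\quad a_0=b_0\ne0 .
$$

As usual, $r(X)=Q(X)^{-1}P(X)$ is defined whenever $Q(X)$ is invertible. The *positivity window* is the set of $\gamma>0$ for which $r(\gamma L)$ is defined and nonnegative.

## 3 Positivity of rational maps

### 3.1 The limit and the criterion

**Theorem 2 (Large-step limit).** *Assume (1) and (2). Then $r(\gamma L)$ is defined for all sufficiently large $\gamma$, and*

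$$
\lim_{\gamma\to\infty}r(\gamma L)=\Pi+c\,(I-\Pi). \tag{3}
$$

*The $(i,j)$ entry of the limit is $(1-c)p_i+c\,\delta_{ij}$.*

*Proof.* See Appendix A.2. ∎

**Corollary 3 (The $r(\infty)$ criterion).** *Assume (1) and (2).*

*(a) If $0\le c<1$, the limit (3) is strictly positive, and there is a finite $\gamma_r$ such that $r(\gamma L)>0$ for every $\gamma\ge\gamma_r$.*

*(b) If $c<0$, the $i$-th diagonal entry of the limit is negative exactly when $p_i<|c|/(1+|c|)$. If such an index exists, the positivity window is bounded above.*

*(c) If $r'(0)=1$ and $L_{ij}<0$ for some $i\ne j$, then $r(\gamma L)_{ij}<0$ for all sufficiently small $\gamma>0$. The positivity window is then bounded away from zero.*

*Proof.* See Appendix A.3. ∎

**Remark 1 (Hypotheses).** These statements contain Theorem 2 and Corollary 3 of [7]. That paper also assumes that $L$ is irreducible, has spectral abscissa zero and has a simple zero eigenvalue. It further assumes that the poles of $r$ lie in the open right half-plane and avoid the spectrum of $\gamma L$. Our proof invokes none of these assumptions. Real coefficients are needed only to speak of signs: the proof of (3) also applies to complex $r$, with $H$ complexified.

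**Remark 2 (The condition in part (b)).** Since $\min_ip_i\le1/n$, the required index exists whenever $n>1+1/|c|$. For Crank–Nicolson, where $c=-1$, this means $n\ge3$. The condition cannot be dropped in general. Take

$$
L=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad r(z)=\frac{3+z}{3-2z},\qquad c=-\tfrac12 .
$$

The entries of $r(\gamma L)$ are $(1\pm s)/2$ with $s=(3-2\gamma)/(3+4\gamma)$. They are positive for every $\gamma>0$.

### 3.2 Quantitative thresholds

The thresholds in parts (a) and (b) can be bounded using two numbers attached to $L$. The matrix $L-\Pi$ agrees with $M$ on $H$ and sends $p$ to $-p$, so it is invertible. Put

$$
m=\min_i p_i,\qquad \kappa=\bigl\|(L-\Pi)^{-1}(I-\Pi)\bigr\| .
$$

The matrix inside the norm is the group inverse of $L$, familiar from Markov chain theory [9]. It agrees with $M^{-1}$ on $H$, so $\|M^{-1}\|\le\kappa$. The method enters through the polynomials

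$$
\alpha(t)=\sum_{k=1}^d|a_{d-k}-c\,b_{d-k}|\,t^k,\qquad
\beta(t)=\sum_{k=1}^d|b_{d-k}|\,t^k .
$$

**Proposition 4 (Explicit thresholds).** *Assume (1) and (2). Let $\eta,\gamma>0$ satisfy*

$$
\beta(\kappa/\gamma)+\eta^{-1}\alpha(\kappa/\gamma)<1, \tag{4}
$$

*which holds in particular when $\gamma>\kappa\max\{1,\ \beta(1)+\alpha(1)/\eta\}$. Then $r(\gamma L)$ is defined, and each of its entries differs from its limit by less than $\eta$. Consequently:*

*(a) If $0\le c<1$, condition (4) with $\eta=(1-c)m$ implies $r(\gamma L)>0$.*

*(b) If $c<0$ and $m<|c|/(1+|c|)$, condition (4) with $\eta=|c|-(1+|c|)m$ implies that $r(\gamma L)$ has a negative diagonal entry.*

*Proof.* See Appendix A.4. ∎

Solving (4) for the three rational maps studied in [7] gives the following table. The Crank–Nicolson row assumes $m<1/2$.

| Method | $P/Q$ | $c$ | $\alpha(t)$ | $\beta(t)$ | Conclusion |
|---|---|---|---|---|---|
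| Backward Euler | $\dfrac{-1}{z-1}$ | $0$ | $t$ | $t$ | positive for $\gamma>\kappa\,(1+1/m)$ |
| Crank–Nicolson | $\dfrac{-z-2}{z-2}$ | $-1$ | $4t$ | $2t$ | a negative entry for $\gamma>\kappa\bigl(2+\frac{4}{1-2m}\bigr)$ |
| Padé$(0,2)$ | $\dfrac{2}{z^2-2z+2}$ | $0$ | $2t^2$ | $2t+2t^2$ | positive for $\gamma>\kappa\bigl(1+\sqrt{3+2/m}\bigr)$ |

The two positivity bounds scale as $m^{-1}$ and $m^{-1/2}$, like those of [7, Section 3.5]. They are sufficient conditions and can be very pessimistic when $m$ is small. We do not claim that they are numerically sharper than the bounds given there.

**Remark 3 (Defective generators).** The Padé bound of [7] involves the condition number of an eigenvector matrix, so it presupposes diagonalizability. Proposition 4 does not, and the class does contain defective generators. For example,

$$
L=\begin{pmatrix}-1&0&4\\1&-1&0\\0&1&-4\end{pmatrix}
$$

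satisfies (1), because its columns sum to zero and $L+4I$ is nonnegative and irreducible. Its characteristic polynomial is $\lambda(\lambda+3)^2$, while $L+3I$ has rank two.

## 4 Discussion and Conclusions

The limit (3) comes from the two extreme coefficients of $P$ and $Q$. On the stationary line only the constant coefficients act, and their ratio is $1$. On the zero-mass hyperplane the leading coefficients dominate, and their ratio is $r(\infty)$.

This removes from the proof in [7] the spectral gap, the location of the poles, the Jordan form, the formula for a function of a Jordan block, and the Laurent expansion with its derivative estimates. Lemma 1 also replaces the appeal to Perron–Frobenius theory. Parts (a) and (b) of the criterion are read off from the limit just as in [7]. Part (c) uses a polynomial identity in place of a matrix power series.

Two other standard tools could be used to avoid Jordan blocks, but each requires more. A Cauchy integral requires the holomorphic functional calculus and a contour separating the nonzero spectrum from the origin and the rescaled poles. Partial fractions require factoring $Q$ over $\mathbb C$ and proving a resolvent limit at each pole. That resolvent limit is the case $d=1$ of Theorem 2, and the proof below is no longer for general $d$ than for $d=1$.

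## Appendix A. Proofs

No result from the references is used below. We use the continuity of matrix inversion, which follows from Cramer's rule: if $X_\gamma\to X$ and $X$ is invertible, then $X_\gamma$ is eventually invertible and $X_\gamma^{-1}\to X^{-1}$.

### A.1 Proof of Lemma 1

Let $E=e^{\tau L}>0$, and let $v\ne0$ be a real vector with $Lv=0$. The exponential series gives $\mathbf 1^\top E=\mathbf 1^\top$ and $Ev=v$. If $v$ had entries of both signs, then $|v|=|Ev|<E|v|$ in every coordinate, and summing would give $\|v\|<\|v\|$. Hence $v\ge0$ or $v\le0$, and $v=Ev$ shows that $v>0$ or $v<0$.

In particular no such $v$ lies in $H$, so $M$ is injective and therefore invertible. Such a $v$ does exist, because $\mathbf 1^\top L=0$ makes $L$ singular. Take $p=v/(\mathbf 1^\top v)$. ∎

### A.2 Proof of Theorem 2

As $\gamma\to\infty$,

$$
\gamma^{-d}Q(\gamma M)\to M^d,\qquad \gamma^{-d}P(\gamma M)\to c\,M^d .
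$$

Since $M^d$ is invertible, $r(\gamma M)$ is defined for large $\gamma$ and tends to $M^{-d}cM^d=cI$.

On the complementary line $\mathbb Rp$, both $P(\gamma L)$ and $Q(\gamma L)$ act as multiplication by $a_0=b_0\ne0$. So $r(\gamma L)$ is defined whenever $r(\gamma M)$ is, and it fixes $p$. Since $e_j-p\in H$,

$$
r(\gamma L)e_j=p+r(\gamma M)(e_j-p). \tag{A.1}
$$

This tends to $p+c(e_j-p)$, the $j$-th column of $\Pi+c(I-\Pi)$. ∎

### A.3 Proof of Corollary 3

(a) If $0\le c<1$, each of the finitely many limits $(1-c)p_i+c\delta_{ij}$ is positive. Hence $r(\gamma L)>0$ for all large $\gamma$.

(b) If $c<0$, then $r(\gamma L)_{ii}\to(1+|c|)p_i-|c|$. This limit is negative exactly when $p_i<|c|/(1+|c|)$, and in that case $r(\gamma L)_{ii}<0$ for all large $\gamma$.

(c) Since $a_0=b_0$, we can write $P(z)-Q(z)=zS(z)$ with $S$ a polynomial, and $S(0)/Q(0)=r'(0)=1$. As $\gamma\downarrow0$ we have $Q(\gamma L)\to b_0I$. So $r(\gamma L)$ is defined for small $\gamma$, and

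$$
\gamma^{-1}\bigl(r(\gamma L)-I\bigr)=Q(\gamma L)^{-1}S(\gamma L)\,L\longrightarrow L .
$$

For the given $i\ne j$, this reads $\gamma^{-1}r(\gamma L)_{ij}\to L_{ij}<0$. ∎

### A.4 Proof of Proposition 4

Put $t=\kappa/\gamma$. For $t\le1$ we have $\alpha(t)\le\alpha(1)t$ and $\beta(t)\le\beta(1)t$, which gives the stated sufficient condition for (4).

Now assume (4) and let $W=(\gamma M)^{-1}$, so that $\|W\|\le t$. On $H$,

$$
W^d\,(P-cQ)(\gamma M)=A,\qquad W^d\,Q(\gamma M)=I+B,
$$

where

$$
A=\sum_{k=1}^d(a_{d-k}-c\,b_{d-k})W^k,\qquad B=\sum_{k=1}^d b_{d-k}W^k .
$$

Here $\|A\|\le\alpha(t)$ and $\|B\|\le\beta(t)<1$. The inequality $\|(I+B)v\|\ge(1-\beta(t))\|v\|$ shows that $I+B$, and hence $Q(\gamma M)$, is invertible. It also gives

$$
\|r(\gamma M)-cI\|=\|(I+B)^{-1}A\|\le\frac{\alpha(t)}{1-\beta(t)}<\eta .
$$

As in Appendix A.2, $r(\gamma L)$ is therefore defined. By equation (A.1), its $j$-th column differs from its limit by

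$$
u=\bigl(r(\gamma M)-cI\bigr)(e_j-p)\in H .
$$

Since $\|e_j-p\|\le2$, we have $\|u\|<2\eta$. The entries of $u$ sum to zero, so $|u_i|\le\|u\|/2<\eta$ for every $i$.

In case (a), every entry of the limit is at least $(1-c)m=\eta$, so $r(\gamma L)>0$. In case (b), choose $i$ with $p_i=m$. The $i$-th diagonal entry of the limit equals $-\eta$, so $r(\gamma L)_{ii}<0$. ∎
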